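# The Jackknife+ Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive inference asks for an interval that contains an unseen response with a prescribed probability, whatever the distribution of the data. The jackknife+ is a standard method for this task. At nominal level $\alpha$ it misses with probability at most $2\alpha$, provided that the learning algorithm treats its input symmetrically. Stochastic gradient descent, boosting on a sequence of subsamples, and heterogeneous ensembles do not. To our knowledge, the validity of the unmodified method for non-symmetric algorithms has remained open, even for i.i.d. data.

We show that the guarantee fails: on i.i.d. data, a non-symmetric algorithm can make the jackknife+ miss with probability at least $1/4$ at every nontrivial level. We then show that resampling restores it. If the algorithm reads the data through random resamples of size $m\ge2$, and each leave-one-out fit skips the resamples containing the held-out point, the miss probability is at most $2\alpha+O(\ln m/m)$. This holds for every algorithm and every number of resamples, and as a bound for all levels it is optimal up to the logarithm. The proofs compare resamples conditioned to avoid the test point with unconditional ones.

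## 1 Introduction

*Distribution-free predictive inference* equips an arbitrary regression algorithm with prediction intervals that are valid in finite samples [2]. The *jackknife+* [3] builds such intervals from leave-one-out fits, so that no data is reserved for calibration. Its guarantee has two hypotheses: the data are exchangeable, and the algorithm is *symmetric*, that is, invariant to the order of its input.

The second hypothesis excludes common procedures. Gradient descent applies a different step size to each minibatch, boosting fits each subsample in light of the earlier ones, and an ensemble may give each member its own architecture and weight.

Existing approaches to this difficulty fall into two classes. The first changes the method so that symmetry returns, for instance by adding a random swap of the data [4]. The second holds out large folds in place of single points, as in $K$-fold CV+ [3, 12]. Neither says whether the leave-one-out method itself is valid. The question is particularly relevant when all fits share the same resamples, since this sharing is what makes out-of-bag intervals cheap [7, 8].

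A related question arises in significant pattern mining. Pellegrina and Vandin [11] analyze a *conditional* resampling law, in which the number of positive labels is fixed, by comparing it with independent resampling. They split the independent law according to that number, and connect its parts by a coupling that adds ones. The resamples of a learning algorithm are conditional in a similar sense, because exactly $B$ of them are drawn and all avoid the test point. The comparison in [11] requires a monotone statistic, and a failure of coverage is not monotone. We give two comparisons that do without monotonicity.

### 1.1 Contributions

We distinguish algorithms that see only the *order* of their remaining input from those that also see the *positions* of the removed input. The table gives the worst-case miss probability with $n$ training points.

| Input | Order-aware | Position-aware |
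|---|---|---|
| The $n$ points | $\le 2\alpha$ | $\ge 1/4$ |
| Resamples of size $m\ge2$ | $\le 2\alpha+O\big(\frac{\ln n}{\sqrt{nm}}\big)$ | $\le 2\alpha+O\big(\frac{\ln m}{m}\big)$ and $\ge\frac1{16}\sqrt{\alpha/m}$ |

The upper bounds hold for exchangeable data and every number of resamples. The lower bounds use i.i.d. data.

First, we show that the symmetry hypothesis cannot be removed, although dependence on order alone is harmless (Theorems 1 and 2). Second, in our main result, we prove an explicit guarantee for arbitrary algorithms run on resamples (Theorem 3). Third, we show that its additive term is necessary, up to a logarithm, for every $m$ (Theorem 5). Fourth, we show that for order-aware algorithms the additive term vanishes with $n$, even when $m=2$ (Theorem 6).

The proofs of Theorems 5 and 6 are in the Appendix.

## 2 Related Works

Barber, Candès, Ramdas, and Tibshirani [3] introduced the jackknife+ and proved the $2\alpha$ bound for symmetric algorithms. We reuse their reduction of coverage to pairwise comparisons, and their counting argument for tournaments. Recent work also states the guarantee under symmetry [13]. In [4] the same authors allow algorithms that depend on fixed tags, such as positions, after randomly swapping data points among the tags. Theorem 2 shows that this step cannot simply be omitted, even for i.i.d. data and equal weights.

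The closest work to our positive results is the jackknife+-after-bootstrap of Kim, Xu, and Barber [8], extended to general scores in [7]. It uses the same leave-one-out rule as we do. Its guarantee requires a symmetric base learner, a symmetric aggregation rule, and either a binomially distributed number of resamples or a stability condition. Theorem 3 requires none of these. Averaging of $p$-values [12] needs no symmetry and gives an additive term $O(K/n)$ for $K$ folds [3]. However, $B$ resamples can split the data into $2^B$ groups, so this route is in general limited to $B=O(\ln n)$.

Other works study coverage conditional on the training set [5, 9]. The counterexamples of [3, 5] also use a global parity or modular statistic of the sample, but their algorithms are symmetric and therefore obey the $2\alpha$ bound.

## 3 Preliminaries

Let $n\ge2$ and $N=n+1$. The points $Z_i=(X_i,Y_i)$, $i\in[N]$, are exchangeable, with $Y_i\in\mathbb R$. The first $n$ are the training data and $Z_N$ is the test point. Fix $\alpha\in[1/N,1/2)$ and let $k=\lfloor\alpha N\rfloor$. Then
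$$k\ge \alpha n/2\qquad\text{and}\qquad 2k-1\le2\alpha n. \tag{1}$$

Given leave-one-out models $\hat\mu_{-i}$, let $R_i=|Y_i-\hat\mu_{-i}(X_i)|$. The jackknife+ interval runs from the $k$-th smallest of the values $\hat\mu_{-i}(X_N)-R_i$ to the $k$-th largest of the values $\hat\mu_{-i}(X_N)+R_i$. We write $\mathrm{err}$ for the probability that it does not contain $Y_N$.

The test point *beats* $i$ if $|Y_N-\hat\mu_{-i}(X_N)|>R_i$. If the interval misses, the test point beats all but at most $k-1$ training points. Our upper bounds control this last event, and they hold verbatim for other conformity scores.

### 3.1 Non-Symmetric Algorithms

The training input is a list of batches $Z_{S_1},\dots,Z_{S_B}$, where each $S_b$ is a tuple of indices in $[n]$. The algorithm receives the data values in the batches, but not their indices. We consider two designs.

- In the *plain* design, $B=n$ and $S_b=(b)$.
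- In the *resampled* design, the $S_b$ are independent of each other and of the data. Each consists of $m_b\in[n]$ uniform draws, with or without replacement. The numbers $B$ and $m_b$ are fixed.

In the resampled design, let $p_b=\Pr(1\in S_b)$, $p=\min_bp_b$, and $\bar m=pn\ge1$. Thus $\bar m$ is the smallest expected number of distinct points in a resample. It satisfies $\bar m\ge(1-1/e)\min_bm_b$.

The model $\hat\mu_{-i}$ is fitted after removing every batch with $i\in S_b$. An *order-aware* algorithm is any measurable function of the list of remaining batches. A *position-aware* algorithm is any measurable function of the list in which the removed batches are replaced by blanks. The second class contains the first. It includes gradient descent with step sizes attached to the rounds, and ensembles with a different learner and weight for each $b$. A random seed shared by all fits is allowed, since we may condition on it.

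*Task Definition.* For each design and each class, our goal is to bound the largest value of $\mathrm{err}$ over all algorithms and data distributions.

### 3.2 Conditional and Unconditional Resampling

A uniformly random permutation does not change the law of the data. For upper bounds in the resampled design, we may therefore fix values $z_1,\dots,z_N$ and present them in random order. Indices then refer to these values. The test index $j$ is uniform on $[N]$. Given $j$, the list $\omega=(S_1,\dots,S_B)$ consists of independent resamples from $[N]\setminus\{j\}$. We denote its law by $P_j$ and its expectation by $\mathbb E_j$.

An *unconditional* resample is drawn from all of $[N]$. Under $P_j$, each $S_b$ is an unconditional resample conditioned to avoid $j$.

Let $\ell_{ji}(\omega)$ be the indicator that the test point $j$ does not beat $i$. Suppose that leaving $i$ out of $\omega$ and leaving $j$ out of $\omega'$ give the algorithm the same input. The fitted models then coincide, so
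$$\ell_{ji}(\omega)+\ell_{ij}(\omega')\ge1. \tag{2}$$
Finally, define
$$A_j=\Big\{\omega:\sum_{i\ne j}\ell_{ji}(\omega)\le k-1\Big\},\qquad \beta=\frac1N\sum_jP_j(A_j).$$
It suffices to bound $\beta$ for every choice of $z_1,\dots,z_N$.

## 4 Coverage Without Symmetry

Section 4.1 treats the plain design. Sections 4.2 and 4.3 treat resampling for the two classes of algorithms.

### 4.1 Jackknife+ Without Resampling

We begin with a short extension of the argument of [3], which may be known to experts.

**Theorem 1.** *In the plain design, every order-aware algorithm has $\mathrm{err}\le2\alpha$.*

*Proof.* Put the $N$ points in a list and draw an independent uniform position $j$. Use its point as the test point, and the others, in order, as training data. By exchangeability this experiment has the correct law.

The fit that leaves out $i$ receives the list without $i$ and $j$, and this input is symmetric in the two indices. Let $s$ be the number of choices of $j$ that beat all but at most $k-1$ points. In each pair of them, at least one fails to beat the other. Hence $\binom s2\le s(k-1)$, and $\mathrm{err}\le(2k-1)/N$. ∎

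Showing the algorithm the position of the gap changes the answer.

**Theorem 2.** *Let the $X_i$ be i.i.d. uniform on $[0,1]$ and let $Y_i=0$. In the plain design, there is a position-aware algorithm with predictions in $[1,5]$ such that, with probability at least $1/4$,*
$$\hat\mu_{-i}(X_N)-R_i>0\quad\text{for all }i\in[n]. \tag{3}$$
*In particular, $\mathrm{err}\ge1/4$ for every $\alpha\ge1/N$.*

*Proof.* Ties have probability zero and we ignore them. The parity of a sequence $u$ is $\prod_{a<b}\operatorname{sign}(u_b-u_a)$. Let $\sigma_i(x)$ be the parity of the sequence obtained by writing $x$ in the blank at position $i$, and let $\tau_i=\sigma_i(2)$. The parity flips whenever $x$ crosses another entry, so
$$\sigma_i(x)=\tau_i\prod_{l\in[n]\setminus\{i\}}\operatorname{sign}(x-X_l).$$
The algorithm returns
$$\hat\mu_{-i}(x)=3+\sigma_i(x)-\tau_ix. \tag{4}$$

Consider the event that $(X_1,\dots,X_n)$ has parity $-1$ and that an even number of training points exceed $X_N$. The relative order of the training points is independent of the rank of $X_N$. The two conditions have probabilities $1/2$ and at least $1/2$, so the event has probability at least $1/4$.

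On this event, fix $i$ and put $u=\tau_i(X_N-X_i)\in(-1,1)$. The first condition gives $\sigma_i(X_i)=-1$. The second gives $\sigma_i(X_N)=\operatorname{sign}(u)$. Since $R_i=\hat\mu_{-i}(X_i)$,
$$\hat\mu_{-i}(X_N)-R_i=1+\operatorname{sign}(u)-u>0 .$$
The interval therefore lies strictly to the right of $Y_N=0$. ∎

For a list of length one, rule (4) gives $4-x$ and (3) holds with probability $1/2$. We use this case in the Appendix.

The constant $1/4$ is within a factor $2/(1-\alpha)$ of the worst possible. Indeed, each $i$ is beaten with probability at most $1/2$, so Markov's inequality gives $\mathrm{err}\le1/(2(1-\alpha))$.

Theorem 2 also explains why our leave-one-out fits discard whole batches.

**Corollary 1.** *Draw $B\ge3(n/m)\ln n$ resamples of size $m\le n/2$ without replacement. Suppose that $\hat\mu_{-i}$ is fitted after deleting only the point $Z_i$ from each batch. Then some algorithm has $\mathrm{err}\ge(1-1/n)/4$ on i.i.d. data.*

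*Proof.* Use the data of Theorem 2, and call $\{b:i\in S_b\}$ the pattern of $i$. A given pattern is empty with probability $(1-m/n)^B\le n^{-3}$. Two given patterns coincide with probability $\big(1-\frac{2m(n-m)}{n(n-1)}\big)^B\le n^{-3}$. So, with probability at least $1-1/n$, all patterns are nonempty and distinct.

The input reveals the pattern of every remaining point, and the shortened batches reveal the pattern of $i$. Sorting by pattern gives a plain list with one blank, to which we apply (4). ∎

### 4.2 Resampling for Position-Aware Algorithms

Our main result shows that, once whole batches are discarded, the size of the resamples limits the harm that any algorithm can do.

**Theorem 3.** *In the resampled design, every position-aware algorithm satisfies*
$$\mathrm{err}\le2\alpha+\min\Big\{\frac Bn,\ \frac{5+\ln\bar m}{\bar m}\Big\}.$$

The first term is useful when there are few resamples, and the second holds however many are drawn. For example, the additive term is below $0.0022$ for the ordinary bootstrap with $n=10^4$. It is below $0.012$ for minibatches of $1024$ distinct points.

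We first reduce the theorem to an inequality for a quadratic form. For $i\ne j$, couple $\omega\sim P_j$ and $\omega'\sim P_i$ independently across rounds, as follows. If $S_b$ avoids $i$, set $S'_b=S_b$. Otherwise draw $S'_b$ afresh from its law under $P_i$, conditioned to contain $j$.

This coupling has the right marginals, is symmetric in $i$ and $j$, and satisfies (2). Denote its expectation by $\mathbb E_{ji}$. For $D\subseteq[N]$ and real functions $f=(f_j)_{j\in D}$, let
$$Q_D(f)=\sum_{\substack{i,j\in D\\ i\ne j}}\mathbb E_{ji}\big[f_j(\omega)f_i(\omega')\big].$$
The next lemma combines (2) with the standard eigenvalue bound on the number of edges inside a set of vertices [1].

**Lemma 1.** *Let $\kappa\ge0$. If $Q_{[N]}(f)\ge-\kappa\sum_j\mathbb E_jf_j^2$ for all $f$, then $\beta\le2\alpha+(\kappa-1)/n$.*

*Proof.* Let $f_j$ be the indicator of $A_j$. By (2) and the symmetry of the coupling,
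$$Q_{[N]}(f)\le2\sum_j\mathbb E_j\Big[f_j\sum_{i\ne j}\ell_{ji}\Big]\le2(k-1)N\beta .$$
Applying the hypothesis to the functions $f_j-\beta$ gives
$$Q_{[N]}(f)-Nn\beta^2\ge-\kappa N\beta(1-\beta).$$
Together these imply $\beta\le(2k-2+\kappa)/(n+\kappa)$. The claim follows from (1). ∎

We will bound $Q_D$ one round at a time. The next lemma controls the cost of a round, by comparing a resample of fixed size with independent inclusion of the points.

**Lemma 2.** *Let $S$ be one resample from $n$ indices, with inclusion probability $p_1$. Let $x_1,\dots,x_r$ be the inclusion indicators of $r$ given indices. Put $H=\sum_ix_i$ and $\nu=p_1r$, and assume $\nu\ge3$. Let $\mathbb E^*$ denote expectation given $H\ge1$, and let $\pi=\mathbb E^*x_1$. If $g(S)$ takes values in a Euclidean space and $\mathbb E^*g=0$, then*
$$\frac1\pi\sum_{i=1}^r\big\|\mathbb E^*[x_ig]\big\|^2\le\Big(\frac1\nu+\frac9{\nu^2}\Big)\,\mathbb E^*\big[H\|g\|^2\big].$$

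*Proof.* Under both sampling schemes, $S$ avoids any $t$ given indices with probability at most $(1-p_1)^t$. For $s\in[0,1]$, expand $s^H=\prod_i\big(s+(1-s)(1-x_i)\big)$, as in [10]. All coefficients are nonnegative, so
$$\mathbb Es^H\le(1-p_1+p_1s)^r\le e^{-\nu(1-s)} .$$
In particular, $\rho=\Pr(H\ge1)\ge1-e^{-\nu}$. Moreover, for every integer $t\ge1$,
$$\mathbb E\frac1{(H+1)\cdots(H+t)}=\frac1{(t-1)!}\int_0^1(1-s)^{t-1}\,\mathbb Es^H\,ds\le\nu^{-t}.$$
For $H\ge1$ we have
$$\frac1H\le\frac1{H+1}+\frac1{(H+1)(H+2)}+\frac8{(H+1)(H+2)(H+3)} .$$
Hence $\rho\,\mathbb E^*[1/H]\le\nu^{-1}+\nu^{-2}+8\nu^{-3}$, and
$$\rho\,\mathbb E^*\frac{(H-\nu)^2}H=\nu-2\nu\rho+\nu^2\rho\,\mathbb E^*\frac1H\le2\nu e^{-\nu}+1+\frac8\nu\le1+\frac9\nu. \tag{5}$$
The last step uses $2\nu^2e^{-\nu}\le1$ for $\nu\ge3$.

By summing over coordinates, it is enough to treat real $g$. Let $c_i=\mathbb E^*[x_ig]$, let $\bar c$ be the average of the $c_i$, and put $L=\sum_ic_ix_i-\bar c\nu$. Given $H$, the vector $x$ is uniform among those with $H$ ones, so
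$$\mathbb E[L^2\mid H]=\frac{H(r-H)}{r(r-1)}\sum_i(c_i-\bar c)^2+\bar c^2(H-\nu)^2 .$$
Since $\|c\|^2=\sum_i(c_i-\bar c)^2+r\bar c^2$, inequality (5) gives
$$\mathbb E^*[L^2/H]\le\frac{1+9/\nu}{r\rho}\|c\|^2 .$$
As $g$ is centered, $\|c\|^2=\mathbb E^*[gL]$. By Cauchy–Schwarz, $\|c\|^4\le\mathbb E^*[Hg^2]\,\mathbb E^*[L^2/H]$. The lemma follows because $r\rho\pi=\nu$. ∎

We can now bound the quadratic form. Define
$$\psi(\nu)=\min\Big\{1,\frac1\nu+\frac9{\nu^2}\Big\},\qquad\Phi(r)=\sum_{t=1}^r\psi(pt).$$
The function $\psi$ is nonincreasing.

**Theorem 4.** *For every number of rounds, every nonempty $D\subseteq[N]$, and every $f$,*
$$Q_D(f)\ge-\Phi(|D|-1)\sum_{j\in D}\mathbb E_jf_j^2 .$$
*The same inequality holds with $B+1$ in place of $\Phi(|D|-1)$.*

*Proof.* We use induction on $B$, keeping $p$ fixed. Let $r=|D|-1$.

The inequality $ab\ge-(a^2+b^2)/2$ proves the bound with constant $r$. This settles the cases $r=0$ and $\psi(pr)=1$, in which $\Phi(r)=r$. We may therefore assume $\psi(pr)<1$, which implies $pr>3$. If $B=0$, the $f_j$ are numbers and $Q_D(f)=(\sum f_j)^2-\sum f_j^2$. The claim then follows from $\Phi(r)\ge\psi(p)=1$.

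Let $B\ge1$, and let $S$ be the first resample. Regard $f_j(S)$ as a vector in the $L^2$ space of the remaining rounds under $P_j$. Write $\langle u,u'\rangle_{ji}$ for the expectation of $uu'$ under the coupling of the remaining rounds, and $Q^-$ for their quadratic form. Note that $|\langle u,u'\rangle_{ji}|\le\|u\|\|u'\|$. Every admissible tuple that avoids $j$ has the same probability $q$ under $P_j$, and $q$ does not depend on $j$.

*Resamples that avoid $D$.* For these, $S'=S$ in every coupling that appears in $Q_D$. By induction, their contribution is
$$q\sum_{S\cap D=\emptyset}Q^-_D(f(S))\ge-\Phi(r)\sum_{j\in D}\mathbb E_j\big[\mathbf 1\{S\cap D=\emptyset\}\|f_j(S)\|^2\big]. \tag{6}$$

*Resamples that meet $D$.* In each of these couplings, $S$ meets $D$ exactly when $S'$ does. Let $\rho$ be the probability of this event, which is the same for all $j\in D$. Let $\mathbb E_j^*$ denote expectation given the event, and write the remaining contribution as $\rho Q^*$.

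Let $H$ be the number of elements of $D$ that occur in $S$, and define
$$\bar f_j=\mathbb E_j^*f_j(S),\qquad g_j=f_j-\bar f_j,\qquad \phi_{ji}=\mathbb E_j^*\big[\mathbf 1\{i\in S\}\,g_j(S)\big],\qquad\pi=p_1/\rho .$$
These expectations are over $S$ only. The cross terms between $\bar f$ and $g$ vanish. Splitting the term of the pair $(j,i)$ according to whether $i\in S$ gives
$$Q^*=Q_D^-(\bar f)+\frac q\rho\sum_{S\cap D\ne\emptyset}Q^-_{D\setminus S}(g(S))+\frac1\pi\sum_{\substack{i,j\in D\\ i\ne j}}\langle\phi_{ji},\phi_{ij}\rangle_{ji}. \tag{7}$$
The middle sum runs over unconditional resamples, each of which is shared by all the indices in $D\setminus S$. The last sum is the correction due to conditioning.

We bound the first two terms of (7) by induction, and the third by $ab\le(a^2+b^2)/2$. This yields
$$Q^*\ge-\sum_{j\in D}\Big(\Phi(r)\|\bar f_j\|^2+\mathbb E_j^*\big[\Phi(r-H)\|g_j\|^2\big]+\frac1\pi\sum_{i\in D\setminus\{j\}}\|\phi_{ji}\|^2\Big).$$
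Since $p_1r\ge pr>3$ and $\psi(pr)<1$, Lemma 2 bounds the last term in the parentheses by $\psi(pr)\,\mathbb E_j^*[H\|g_j\|^2]$. Since $\psi$ is nonincreasing,
$$\Phi(r-H)+H\psi(pr)\le\Phi(r).$$
Thus the shrinking of $D$ pays for the correction, and $Q^*\ge-\Phi(r)\sum_j\mathbb E_j^*\|f_j(S)\|^2$. Multiplying by $\rho$ and adding (6) proves the first claim.

For the second claim, use the same induction without separating the resamples that avoid $D$. Identity (7) then holds with $\rho=1$, $\pi=p_1$, and the middle sum taken over all $S$. The inclusion indicators $x_i$, $i\in D\setminus\{j\}$, are exchangeable and nonpositively correlated. Their covariance matrix has eigenvalues $\operatorname{Var}(H)/r$ and, if $r\ge2$, $p_1-\mathbb E[x_ix_{i'}]$ with $i\ne i'$. Both are at most $p_1$. Hence $\sum_i\|\phi_{ji}\|^2\le p_1\mathbb E_j\|g_j\|^2$, and each round increases the constant by at most one. ∎

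*Proof of Theorem 3.* We have $\Phi(n)\le p^{-1}\int_0^{\bar m}\psi$. The integral is at most $4$ if $\bar m\le4$, and at most $4+\ln(\bar m/4)+9/4$ otherwise. In both cases it is at most $5+\ln\bar m$. Apply Lemma 1 with $\kappa=\min\{B+1,\Phi(n)\}$. ∎

*Tightness analysis.* The additive term of Theorem 3 does not vanish when $m$ is fixed and $B$ is large. The next result shows that this is unavoidable.

**Theorem 5.** *Let all resamples have size $m$, and let $B\ge p^{-1}\ln(2\sqrt{m/\alpha})$. There are a position-aware algorithm and i.i.d. data with*
$$\mathrm{err}\ge\tfrac1{16}\sqrt{\alpha/m}.$$

For $N\ge2^{12}m$ and $\alpha=2^{-12}/m$, this gives $\mathrm{err}\ge2\alpha+2^{-11}/m$. The best additive term depending only on $m\ge2$ is therefore between $\Omega(1/m)$ and $O(\ln m/m)$. Letting $\alpha\to0$ with $n\to\infty$ also shows that no bound of the form $C(m)\,\alpha$ is possible.

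### 4.3 Resampling for Order-Aware Algorithms

The algorithm of Theorem 5 needs to see the blanks. When they are hidden, a different comparison gives a bound that tends to $2\alpha$ for every $m\ge2$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let all resamples be drawn by the same scheme, with size $2\le m\le n$. For every $B$, every order-aware algorithm satisfies*
$$\mathrm{err}\le2\alpha+\frac{C\ln n}{\sqrt{nm}} .$$

The proof parallels the fixed-count comparison of [11]. We split a list of unconditional resamples according to how many avoid the test point. We reach such lists from the real one by adding resamples that contain the test point. These additions leave the interval unchanged, and this invariance takes the place of monotonicity.

The condition $m\ge2$ is needed. For $m=1$ and $B\to\infty$, the multiplicities of the points are positive and distinct with probability tending to one. The multiplicity of the held-out point is $B$ minus the length of the input. Multiplicities can then serve as positions in Theorem 2.

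## 5 Conclusions

The jackknife+ is not valid for general non-symmetric algorithms, even on i.i.d. data. It becomes valid up to an additive $O(\ln m/m)$ when the algorithm reads resamples of size $m$ and each fit skips those containing the held-out point. This requires no symmetry, no stability, and no restriction on the number of resamples.

Some quantitative gaps remain. We have not determined the exact worst case in Theorem 2, nor whether the logarithm in Theorem 3 is needed. Theorem 5 establishes tightness at levels $\alpha$ of order $1/m$, and the excess at a fixed level may be smaller. Our counterexamples are worst-case constructions and do not suggest that common algorithms behave this badly.

## References

[1] N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 1988.

[2] A. N. Angelopoulos, R. F. Barber, and S. Bates. *Theoretical Foundations of Conformal Prediction*. arXiv:2411.11824.

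[3] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics* 49(1), 2021.

[4] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics* 51(2), 2023.

[5] M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics* 17(2), 2023.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] C. Gupta, A. K. Kuchibhotla, and A. Ramdas. Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition* 127, 2022.

[8] B. Kim, C. Xu, and R. F. Barber. Predictive inference is free with the jackknife+-after-bootstrap. *NeurIPS*, 2020.

[9] R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

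[10] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing* 26(2), 1997.

[11] L. Pellegrina and F. Vandin. Efficient discovery of significant patterns with few-shot resampling. *PVLDB* 17(10), 2024.

[12] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika* 107(4), 2020.

[13] Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

## A Appendix

### A.1 Proofs of Section 4.2

*Proof of Theorem 5.* Use the data of Theorem 2, and let $\gamma=\frac12\sqrt{\alpha/m}$. Call a point *special* if its feature is at most $\gamma$. Call a round *simple* if its batch contains exactly one distinct special point. Let $\Lambda$ be the list of special training points that occur in a simple round, ordered by their first such round.

The algorithm forms the same kind of list from the batches that it sees. It inserts one blank at the place of the first blank round, or at the end if there is none. For $x\le\gamma$, it applies rule (4) to this list and to $x$, after dividing all values by $\gamma$. For $x>\gamma$, it predicts $0$.

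Call a special training point $i$ *good* if some round contains it and the first such round is simple. Otherwise call it *bad*. If $i$ is good, the list formed by the algorithm is exactly $\Lambda$ with the entry of $i$ blanked. Indeed, the simple rounds of the other special points do not contain $i$, and the first blank round is the first simple round of $i$.

A special point lies in no round with probability at most $(1-p)^B\le\gamma$. Its first round contains another special point with probability at most $(m-1)\gamma$. By (1), the expected number of bad points is thus at most $nm\gamma^2=\alpha n/4\le k/2$. By Markov's inequality, there are at most $k-1$ bad points with probability at least $1/2$. Independently, the test point is special with probability $\gamma$.

Condition on the resamples and on which points are special, and suppose that both events occur. The rescaled features of $\Lambda$ and of the test point are i.i.d. uniform. By Theorem 2 and the remark following it, with probability at least $1/4$ we have $\hat\mu_{-i}(X_N)-R_i>0$ for every good $i$.

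The same inequality holds for every point that is not special, since then $R_i=0$ and $\hat\mu_{-i}(X_N)\ge1$. It fails for at most $k-1$ indices, so the left endpoint of the interval is positive. Therefore $\mathrm{err}\ge\gamma/8$. ∎

### A.2 Proofs of Section 4.3

A *pad* for $j$ is an unconditional resample conditioned to contain $j$. Let $\theta>0$ be the probability that it avoids a given $i\ne j$, and let $h=\lfloor n/2\rfloor$. The proof of Theorem 6 relies on the following estimate, which is where $m\ge2$ is used.

**Lemma 3.** *Let $n\ge3$, and let $U\subseteq[N]\setminus\{j\}$ have size $h$. For $i\in U$, let $a_i$ be the indicator that a pad for $j$ avoids $i$. For every $\xi\in[-\frac12,\frac12]^U$,*
$$\big|\mathbb Ee^{2\pi\mathrm i\langle\xi,a\rangle}\big|\le\exp\Big(-\frac{\theta m\|\xi\|^2}{144n}\Big).$$

*Proof.* First consider $t$ uniform draws from the $n$ indices other than $j$. Assume $t\le n-1$ with replacement, or $t\le n/2$ without replacement. Let $x$ be the vector of inclusion indicators on $U$.

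Pair each element of $U$ with its own partner outside $U\cup\{j\}$. Let $\mathcal J\subseteq U$ index the pairs that receive exactly one draw, and let $J=|\mathcal J|$. Reveal everything except which member of each such pair was drawn. The $x_i$ with $i\in\mathcal J$ are then independent fair bits, so
$$\big|\mathbb Ee^{2\pi\mathrm i\langle\xi,x\rangle}\big|\le\mathbb E\prod_{i\in\mathcal J}\cos(\pi\xi_i)\le\mathbb E(1-u)^J,\qquad u=\frac{4\|\xi\|^2}h\le1 .$$
The second step uses $0\le\cos(\pi y)\le1-4y^2$ on $[-\frac12,\frac12]$, together with Maclaurin's inequality: the average product over subsets of size $J$ is at most the $J$-th power of the average.

With replacement, $\mathbb EJ=t\frac{2h}n(1-\frac2n)^{t-1}\ge\frac{2t}{3e^2}$. Without replacement, $\mathbb EJ=\frac{2ht(n-t)}{n(n-1)}\ge\frac t3$. In both cases $\mathbb EJ\ge t/12$.

Given the earlier draws, the samples corresponding to two values of the next draw can be coupled to differ in at most one element. Such a change alters $J$ by at most $2$. Hoeffding's lemma [6], applied to the Doob martingale of $J$, gives $\mathbb Ee^{-sJ}\le e^{-st/12+s^2t/2}$ for $s\ge0$. Taking $s=u/12$,
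$$\mathbb E(1-u)^J\le e^{-ut/288}\le e^{-wt},\qquad w=\frac{\|\xi\|^2}{36n}\le\frac1{288}.$$

Replacing $x$ by its complement does not change the modulus of the characteristic function. Without replacement, the rest of a pad is a uniform set of size $m-1$, and $\theta=(n-m+1)/n$. We apply the bound to this set or to its complement, with $t=\min\{m-1,n-m+1\}\ge\theta m/2$.

With replacement, condition on the number $t\le m-1$ of draws different from $j$. By conditioning on the first occurrence of $j$, we see that $t$ stochastically dominates $\mathrm{Bin}(m-1,n/N)$. Hence $\mathbb Ee^{-wt}\le e^{-(m-1)w/2}\le e^{-mw/4}$. Both cases imply the claim. ∎

*Proof of Theorem 6.* By enlarging $C$, we may assume that $n$ exceeds any given absolute constant.

*Padding.* Draw a list of $B+L$ independent unconditional resamples, and let $O_i$ be the number that avoid $i$. Given $O_j=B$, the sublist $\omega_j$ of those avoiding $j$ has law $P_j$, and the others are $L$ pads, independent of each other and of $\omega_j$.

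Let $T_i$ count the resamples of $\omega_j$ that contain $i$, and let $W_i$ count the pads that avoid $i$. Then
$$O_i=B-T_i+W_i .$$
If $O_i=O_j=B$, then (2) holds for $\omega_j$ and $\omega_i$, because both inputs equal the sublist avoiding $i$ and $j$.

*Parameters.* Let $\lambda=Bp$ and $\Delta=K(\sqrt{\lambda\ln n}+\ln n)$, where $K$ is a large absolute constant. Call $\omega_j$ *typical* if $|T_i-\lambda|\le\Delta$ for all $i\ne j$. By Bernstein's inequality [6], this has probability at least $1-1/n$.

Let $I$ be the set of integers in $[L_-,L_+)$, where
$$L_-=\lfloor(\lambda-2\Delta)_+/\theta\rfloor,\qquad L_+=\lceil(\lambda+2\Delta)/\theta\rceil .$$
For an integer $t\ge0$, telescoping gives
$$\theta\sum_{L\in I}\Pr(\mathrm{Bin}(L,\theta)=t)=\Pr(\mathrm{Bin}(L_-,\theta)\le t)-\Pr(\mathrm{Bin}(L_+,\theta)\le t). \tag{8}$$
This quantity is at most $1$. By Bernstein's inequality again, it is at least $1-1/n$ when $|t-\lambda|\le\Delta$.

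For a small absolute constant $c>0$, chosen after $K$, set
$$d=\max\Big\{1,\Big\lfloor c\sqrt{\tfrac{\lambda m}{n\ln n}}\Big\rfloor\Big\},\qquad\eta=\frac{\theta|I|}{hd}.$$
Since $\theta|I|\le4\Delta+2$, we have $\eta=O(\ln n/\sqrt{nm})$. We may assume $\eta\le1$, as otherwise the theorem is trivial.

*Equidistribution.* Fix $L\in I$, a set $U$ as in Lemma 3, an index $i\in U$, and an integer vector $t_U$. With congruences taken modulo $d$, we claim that
$$\big|d^h\Pr(W_U\equiv t_U)-1\big|\le n^{-3},\qquad\big|d^h\Pr(W_U\equiv t_U,\,W_i=t_i)-d\Pr(W_i=t_i)\big|\le n^{-3}. \tag{9}$$
Both left sides vanish when $d=1$. If $d\ge2$, then $\lambda\ge4c^{-2}\ln n$, so $\theta L\ge\lambda/2$ for small $c$. If also $c^2\le1/1440$, Lemma 3 bounds the modulus of the characteristic function of $W_U$ by $n^{-5d^2\|\xi\|^2}$.

Apply Fourier inversion on $\mathbb Z_d^U$. The nonzero frequencies $\xi=u/d$ contribute at most
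$$\sum_{u\in\mathbb Z^h\setminus\{0\}}n^{-5\|u\|^2}\le(1+3n^{-5})^n-1\le n^{-3},$$
which proves the first estimate. For the second, invert coordinate $i$ over $[-\frac12,\frac12]$ instead. The term in which all other frequencies vanish is $d\Pr(W_i=t_i)$. The remaining terms are bounded by the same sum, because $d\int n^{-5d^2y^2}dy\le1$.

*The comparison measure.* Let $D$ be an independent uniform subset of $[N]$ of size $h+1$, and let $V=\{i\in D:O_i=B\}$. Write $\Pr_L$ and $\mathbb E_L$ for the experiment with $B+L$ resamples. Define a positive linear functional by
$$\mathcal L[F]=\frac{\theta}{(h+1)hd}\sum_{L\in I}\frac{d^h}{\Pr_L(O_1=B)}\,\mathbb E_L\big[F\cdot\mathbf 1\{O_i\equiv B\text{ for all }i\in D\}\big].$$
Condition on $D\ni j$, on $O_j=B$, and on $\omega_j$. Then apply (9) with $U=D\setminus\{j\}$ and $t_U=T_U$. For every $f\ge0$ and $i\ne j$, we obtain
$$\mathcal L\big[\mathbf 1\{j\in V\}f(\omega_j)\big]\le\frac{2\eta}N\,\mathbb E_jf,\qquad\mathcal L\big[\mathbf 1\{i,j\in V\}f(\omega_j)\big]=\frac1{Nn}\,\mathbb E_j[f\,w_{ji}]. \tag{10}$$
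Here $w_{ji}(\omega_j)$ differs from the value of (8) at $t=T_i$ by at most $\eta hn^{-3}\le1/n$. Thus $w_{ji}\le1+1/n$ always, and $w_{ji}\ge1-2/n$ on typical lists.

*Counting.* Let $A'_j$ be the set of typical lists in $A_j$, and let $\beta'=\frac1N\sum_jP_j(A'_j)\ge\beta-1/n$. Let $v=|V|$, and let $s$ be the number of $j\in V$ with $\omega_j\in A'_j$. By (2),
$$s(s-1)\le2\sum_{j\in V}\mathbf 1\{\omega_j\in A'_j\}\sum_{i\in V\setminus\{j\}}\ell_{ji}(\omega_j).$$
Using (10) and $k-1\le\alpha n$, we get
$$\mathcal L[s^2]\le\big(2\alpha(1+\tfrac1n)+2\eta\big)\beta',\qquad\mathcal L[v^2]\le1+\tfrac1n+2\eta,\qquad\mathcal L[sv]\ge(1-\tfrac2n)\beta' .$$
By Cauchy–Schwarz, $\mathcal L[sv]^2\le\mathcal L[s^2]\,\mathcal L[v^2]$. It follows that $\beta'\le2\alpha+O(\eta+1/n)$, and hence $\beta\le2\alpha+O(\ln n/\sqrt{nm})$. ∎
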